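# Calibrated Inference Under Misspecification Without Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagnostics and corrections for misspecified posteriors, including the bagged posterior and its mismatch index, are usually justified by a Gaussian limit in which the prior disappears. We develop a theory of calibration that needs no such limit. For i.i.d. data, any likelihood or loss, and any prior, we bound the finite-sample error in prior-averaged coverage. The bound involves a nonparametric form of the mismatch index, a continuity term, a third moment, and the posterior mass far from the target. A companion bound compares frequentist behavior with that under a correct model.

We apply these bounds to regression over bounded function classes that satisfy an entropy condition and can be learned at rate $o(N^{-1/3})$ in $L^3$. For canonical generalized linear models with bounded responses, a new randomization of the likelihood gives asymptotic calibration for every prior on the class. The response distribution is otherwise arbitrary, provided that the target solves the population score equations, and the cost is a constant factor in sample size. For least squares and quantile regression with i.i.d. errors satisfying standard conditions, an estimated learning rate gives the same guarantee. For least squares the result is sharp: coverage can tend to zero at any rate slower than $N^{-1/3}$, and at every other fixed learning rate, including smaller ones.

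## 1 Introduction

Bayesian methods are most useful when the prior matters, for example because it encodes sparsity or smoothness or because the parameter is poorly identified. If the model is correct, the posterior has a guarantee that survives in all of these situations: the true parameter is exchangeable with draws from the posterior. Credible sets therefore have exact coverage on average over the prior, whatever the shape of the posterior. This guarantee is lost when the likelihood is wrong.

Huggins and Miller (2019) address misspecification by averaging posteriors over bootstrapped datasets ("BayesBag"), and they diagnose it with a *mismatch index* that compares bagged and standard posterior variances. Their justification is a Bernstein–von Mises theorem. The posterior is approximately normal with covariance $J^{-1}/N$, its center has the sandwich covariance $J^{-1}IJ^{-1}/N$, and the index measures the difference between the information matrices $I$ and $J$. They regard reliance on normality and loss of the prior as weaknesses of robust Bayesian methods, and they close by asking for a finite-sample understanding of bagging and the index.

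This leaves two basic questions. Does the absence of mismatch imply calibration when the posterior is far from Gaussian? And can mismatch be removed in a way that is valid for every prior?

In this paper we answer both questions affirmatively, under moment and continuity conditions, for posteriors that contract faster than $N^{-1/3}$. The first answer applies to general models and the second to two broad classes of regression models. The posterior may be multimodal, singular, infinite-dimensional or dominated by the prior, and it need not have a limit. Rather than approximate the posterior, we interchange the true parameter with a posterior draw one observation at a time. The mismatch is the leading obstruction to this interchange.

**Overview.** Section 2 introduces a mismatch function that requires no derivatives and describes two ways of removing mismatch. Section 3 contains the general finite-sample theory, including our main result (Theorem 3.3). Section 4 applies the theory to regression and shows that the rate $N^{-1/3}$ cannot be improved. Section 5 discusses related work and limitations. All proofs are in Appendix A.

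## 2 Methodology and motivation

### 2.1 Theoretical motivation

Let $\ell_\theta(x)$ be a log-likelihood, or the negative of a scaled loss, and write $Q(g)=\int g\,dQ$. Suppose the data come from $Q$ and the target of inference is $\theta_\circ$. We define the *mismatch function* by
$$
m(t)=Q\big(e^{\ell_t-\ell_{\theta_\circ}}\big)-1 . \tag{1}
$$
It vanishes identically in a correct model with positive densities, because likelihood ratios have mean one.

**Example 2.1 (Regular models).** In a smooth finite-dimensional model with optimal parameter $\theta_\circ$, Taylor expansion gives
$$
m(\theta_\circ+h)=\tfrac12h^\top(I-J)h+O(\|h\|^3).
$$
The population value of the Huggins–Miller index for $w^\top\theta$ is $h^\top(I-J)h\,/\,h^\top(I+J)h$, where $h=J^{-1}w$. Their index is therefore zero in every direction exactly when $m$ is of third order. The latter condition makes sense in any model.

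**Example 2.2 (Gaussian location with an informative prior).** Let $\vartheta\sim\mathcal N(0,v_0)$, let the observations have mean $\vartheta$ and variance $s^2$, and take $\ell_\theta(x)=-\eta(x-\theta)^2/2$. With $R=N\eta v_0/(1+N\eta v_0)$, the mean squared error of the posterior mean exceeds the posterior variance by
$$
R^2(s^2-1/\eta)/N .
$$
The choice $\eta=1/s^2$ removes the second-order mismatch and gives the correct variance for every $v_0$. We will see that this independence from the prior is general. The example also suggests that a smaller $\eta$ is always conservative, which turns out to be false (Theorem 4.4).

### 2.2 Removing mismatch in practice

Consider regression data $X_n=(Z_n,Y_n)$ and a prior $\Pi_0$ on functions $f$ with values in $[-b,b]$.

#### 2.2.1 Bagging with random signs

Let the working model be a canonical generalized linear model with log-likelihood $yt-\psi(t)$ at $t=f(z)$. We assume that the cumulant function $\psi$ is finite on $\mathbb R$ with $\psi''>0$, and that the actual responses lie in a compact set $\mathcal Y$. Choose $\eta\in(0,1]$ such that
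$$
\eta\{y-\psi'(t)\}^2<\psi''(t)\qquad\text{for all } y\in\mathcal Y,\ |t|\le b. \tag{2}
$$
For logistic regression this means $\eta<e^{-b}$. Define
$$
H(y,t)=\int_0^t\big[\eta\psi''(u)-\eta^2\{y-\psi'(u)\}^2\big]^{1/2}du .
$$
Attach an independent uniform sign $\zeta_n\in\{-1,1\}$ to each observation and use
$$
\ell_f(z,y,\zeta)=\eta\{yf(z)-\psi(f(z))\}+\zeta H(y,f(z)). \tag{3}
$$
We call the result the *sign-perturbed posterior*. Its average over $B$ independent sign vectors is the *sign-bagged posterior*.

Like bootstrap weights, the signs add noise to the score without moving the target. Unlike bootstrap weights, they add a different amount at each data point. Averaged over $\zeta$, the squared score of (3) in $t$ and its negative second derivative both equal $\eta\psi''(t)$. The information equality thus holds at each value of $y$, and so under every response distribution.

#### 2.2.2 Tempering

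When the mismatch is the same in all directions, randomization is unnecessary. For a loss $\rho$, take
$$
\ell_f(z,y)=-\eta\,\rho(y-f(z)), \tag{4}
$$
and set $\eta$ equal to an estimate of the curvature of the risk divided by the variance of the score. This choice is classical in regular models (Royall and Tsou, 2003). We show that it remains valid when the prior does not wash out.

## 3 Theory of calibration with arbitrary priors

### 3.1 Background

Let $\Pi_0$ be a prior on a measurable space $\Theta$, and let $\ell_\theta(x)$ be real-valued and jointly measurable. The posterior
$$
\Pi_N(d\theta)\propto\exp\Big\{\sum_{n=1}^N\ell_\theta(X_n)\Big\}\,\Pi_0(d\theta)
$$
is assumed to be proper almost surely. Auxiliary variables such as $\zeta_n$ are treated as part of $X_n$.

Let $Q_\theta$ be the actual distribution of an observation when the target is $\theta$. The kernel $\theta\mapsto Q_\theta$ need not be related to $\ell$. Draw $\vartheta_0\sim\Pi_0$, then $X_1,\dots,X_N$ i.i.d. from $Q_{\vartheta_0}$, and then $\vartheta_1,\dots,\vartheta_k$ i.i.d. from $\Pi_N$. The *calibration error* is
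$$
\mathrm{Cal}_k=d_{\rm TV}\big\{\mathcal L(\vartheta_0,\vartheta_1,\vartheta_2,\dots,\vartheta_k),\ \mathcal L(\vartheta_1,\vartheta_0,\vartheta_2,\dots,\vartheta_k)\big\}.
$$
It is zero when the model is correct. For any set built from $\vartheta_2,\dots,\vartheta_k$, the probability of containing the target is within $\mathrm{Cal}_k$ of the probability of containing a fresh posterior draw. This covers intervals, balls, bands and sets of models.

We call a sequence of posteriors *asymptotically calibrated* if $\mathrm{Cal}_k\to0$ for every $k$.

**Lemma 3.1.** *Suppose $\Pi_N$ is asymptotically calibrated, and let $T_N:\Theta\to\mathbb R$ be measurable. The equal-tailed $1-\alpha$ credible interval covers $T_N(\vartheta_0)$ with probability at least $1-\alpha-o(1)$. The coverage tends to $1-\alpha$ if the posterior of $T_N$ is almost surely atomless. For an average of any number of random posteriors, each having the same joint law with $\vartheta_0$ as $\Pi_N$, the coverage is at least $1-2\alpha-o(1)$.*

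Third moments will be measured by
$$
\chi(u)=(e^{|u|}-1)^3 .
$$
In this section $C$ is a universal constant.

### 3.2 Comparison with a correctly specified model

We begin with a frequentist result, whose proof is the simpler of the two. Fix $\theta_\circ$ and a measurable set $A\ni\theta_\circ$ with $\Pi_0(A)>0$. Consider two analyses with the same prior. One uses $\ell$ with i.i.d. data from $Q$, and the other uses $\tilde\ell$ with i.i.d. data from $\tilde Q$. Let $\tau=\mathbb E\,\Pi_N(A^c)$ and $\tilde\tau=\mathbb E\,\tilde\Pi_N(A^c)$, and put
$$
\begin{aligned}
\Delta=N\sup_{s,t\in A}\Big[\,&\big|Q(e^{\ell_t-\ell_{\theta_\circ}})-\tilde Q(e^{\tilde\ell_t-\tilde\ell_{\theta_\circ}})\big|
+\big|Q\{(\ell_s-\ell_t)^2\}-\tilde Q\{(\tilde\ell_s-\tilde\ell_t)^2\}\big|\\
&+Q\{\chi(\ell_t-\ell_{\theta_\circ})\}+\tilde Q\{\chi(\tilde\ell_t-\tilde\ell_{\theta_\circ})\}\Big].
\end{aligned}
$$

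**Theorem 3.2.** *For all $N,k\ge1$,*
$$
d_{\rm TV}\big(\mathbb E\,\Pi_N^{\otimes k},\ \mathbb E\,\tilde\Pi_N^{\otimes k}\big)\le k(\tau+\tilde\tau)+Ck^3\Delta .
$$

We call two sequences of posteriors *equivalent* if the left side tends to zero for every $k$. Any procedure based on a fixed number of posterior draws then has asymptotically the same frequentist coverage and error probabilities in the two analyses.

### 3.3 A calibration theorem

Our main result requires no reference model. Let $d$ be a jointly measurable, separable pseudometric on $\Theta$. Fix $r>0$, write $A_\theta=\{t:d(t,\theta)\le r\}$, and define
$$
\begin{aligned}
\tau&=\mathbb P\{d(\vartheta_0,\vartheta_1)>r\},\\
\Delta_1&=N\sup_{d(\theta,t)\le2r}\big|Q_\theta(e^{\ell_t-\ell_\theta})-1\big|,\\
\Delta_2&=N\sup_{d(\theta,\theta')\le r}\ \sup_{s,t\in A_\theta\cup A_{\theta'}}\big|(Q_\theta-Q_{\theta'})\{(\ell_s-\ell_t)^2\}\big|,\\
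\Delta_3&=N\sup_{d(\theta,t)\le2r}Q_\theta\{\chi(\ell_t-\ell_\theta)\}.
\end{aligned}
$$

**Theorem 3.3.** *For every prior $\Pi_0$, every $\ell$, every kernel $Q$, and all $N,k\ge1$ and $r>0$,*
$$
\mathrm{Cal}_k\le2k\tau+Ck^3(\Delta_1+\Delta_2+\Delta_3).
$$

Here $\tau$ is the posterior mass outside the contraction radius, and $\Delta_1$ is the size of the mismatch function (1) on that scale. The term $\Delta_2$ measures how quickly second moments change with the target, and $\Delta_3$ is a Lyapunov term.

In smooth problems with $d$ an $L^3$ distance, $\Delta_2$ and $\Delta_3$ are of order $Nr^3$. The term $\Delta_1$ is of order $Nr^2$ in general, but of order $Nr^3$ when the information equality holds. Thus, for $r=o(N^{-1/3})$, contraction and the absence of mismatch imply calibration. The prior enters the bound only through $\tau$.

## 4 Application to regression

### 4.1 Function classes

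Let the covariates have distribution $G$, and let $\|\cdot\|_p$ denote the $L^p(G)$ norm. Let $\mathcal F$ be a class of measurable functions with values in $[-b,b]$, equipped with the Borel sets of the supremum norm. Write $\mathsf N(u)$ for the number of supremum-norm balls of radius $u$, centered in $\mathcal F$, needed to cover $\mathcal F$. The class, the prior and $G$ may depend on $N$. The quantities $b,\psi,\mathcal Y,\eta,\rho$ and the error distribution in Section 4.3 are fixed.

**Assumption 4.1.** There are positive $\epsilon_N$ and $r_N$, with $\epsilon_N/r_N\to0$ and $Nr_N^3\to0$, such that

1. $\int_0^{\epsilon_N}\{1+\log\mathsf N(u)\}^{1/2}du\le N^{1/2}\epsilon_N^2$;
2. $N\sup\{\|f-h\|_3^3:\ f,h\in\mathcal F,\ \|f-h\|_2\le2r_N\}\to0$.

Standard covering bounds verify the assumption for the following classes, with $r_N/\epsilon_N$ growing slowly. In the last two, $G$ is uniform on $[0,1]^q$.

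- *Sparse linear functions* $\beta^\top z$ on $[-1,1]^p$ with $\|\beta\|_0\le s$ and $\|\beta\|_1\le b$. Suppose the $L^3$ and $L^2$ norms of $2s$-sparse linear functions are uniformly comparable. Then $\epsilon_N^2\asymp s\log(pN)/N$, and it suffices that $s\log(pN)=o(N^{1/3})$.
- *Hölder balls* of smoothness $\beta>(1+\sqrt3)q/2$. Here $\epsilon_N\asymp N^{-\beta/(2\beta+q)}$, and part 2 follows from the interpolation inequality $\|f-h\|_\infty\lesssim\|f-h\|_2^{2\beta/(2\beta+q)}$.
- *Neural networks* of fixed size, with bounded weights and a Lipschitz activation. Here $\epsilon_N^2\asymp(\log N)/N$, and the same inequality applies with $\beta=1$.

The prior-averaged statements below place no condition on the prior beyond $\Pi_0(\mathcal F)=1$. The frequentist statements concern a sequence $f_\circ\in\mathcal F$ that satisfies the prior mass condition
$$
-\log\Pi_0\{h:\|h-f_\circ\|_2\le2\epsilon_N\}=o(Nr_N^2). \tag{5}
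$$

### 4.2 Generalized linear models

Say that a distribution $Q$ of $(Z,Y)$ *has target $f$* if $Z\sim G$, $Y\in\mathcal Y$, and
$$
Q\big[\{Y-\psi'(f(Z))\}\{h(Z)-f(Z)\}\big]=0\qquad\text{for all }h\in\mathcal F. \tag{6}
$$
This holds if the conditional mean is $\psi'(f(Z))$, whatever the variance function and the shape of the distribution. It also holds if the conditional mean is misspecified and $f$ is the Kullback–Leibler optimal element of a linear space containing $\mathcal F$.

**Theorem 4.2.** *Suppose Assumption 4.1 and the conditions of Section 2.2.1 hold, and take any sequence of priors on $\mathcal F$.*

*(a) If each $Q_f$ has target $f$, then the sign-perturbed posterior is asymptotically calibrated. For any $B$, equal-tailed $1-\alpha$ intervals from the sign-bagged posterior have prior-averaged coverage at least $1-2\alpha-o(1)$.*

*(b) Suppose the data distribution has a target $f_\circ$ satisfying (5). Then the sign-perturbed posterior is equivalent to the standard posterior in the correctly specified model at $f_\circ$, with each of the $N$ observations retained independently with probability $\eta$.*

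Part (b) says that misspecification can be exchanged for a constant factor in sample size. Part (a) requires no continuity of $f\mapsto Q_f$.

### 4.3 Least squares and quantile regression

Now let $Y=f(Z)+e$, where $e$ is independent of $Z$ and has an unknown distribution. Assume there are constants $I,J,c>0$, and a variable $R=R(e)$ with all exponential moments finite, such that for $|s|,|t|\le2b$,
$$
\begin{gathered}
|\rho(e-s)-\rho(e-t)|\le R|s-t|,\\
ct^2\le\mathbb E\{\rho(e-t)-\rho(e)\}=\tfrac12Jt^2+O(|t|^3),\\
\mathbb E\big[\{\rho(e-s)-\rho(e-t)\}^2\big]=I(s-t)^2+O(|s|^3+|t|^3).
\end{gathered} \tag{7}
$$
Two examples are the following.

- *Least squares:* $\rho(u)=u^2/2$ with centered, nondegenerate sub-Gaussian errors. Then $J=1$ and $I=\operatorname{var}(e)$.
- *Quantile regression:* $\rho(u)=u(\kappa-\mathbf 1\{u<0\})$ with $0<\kappa<1$, where $\mathbb P(e\le0)=\kappa$ and $e$ has a Lipschitz density $p$ with $p(0)>0$. Then $J=p(0)$ and $I=\kappa(1-\kappa)$.

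**Theorem 4.3.** *Suppose Assumption 4.1 and (7) hold, and take any sequence of priors on $\mathcal F$. Form the posterior from (4) with a positive learning rate $\hat\eta=J/I+O_P(N^{-1/3})$, which may depend on the same data.*

*(a) This posterior is asymptotically calibrated.*

*(b) At any $f_\circ$ satisfying (5), it is equivalent to the standard posterior in correctly specified Gaussian regression with known variance $I/J^2$.*

*For least squares and quantile regression, a suitable $\hat\eta$ exists in both settings.*

The estimator is given in Section A.5 and requires one additional fit on half of the data.

### 4.4 Sharpness

**Theorem 4.4.** *Let $Z$ be uniform on $[0,1]$, let $e$ be bounded with mean zero and variance one, and use the least squares posterior with a fixed learning rate $\eta>0$. Let $a_N\to0$ be positive, and suppose that either*

*(a) $\eta=1$, $\mathbb E e^3\ne0$ and $Na_N^3\to\infty$; or*

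*(b) $\eta\ne1$ and $Na_N^2\to\infty$.*

*Then there are finite classes $\mathcal F$, with $\sup_{f\in\mathcal F}\|f\|_\infty\le2a_N$ and $\log|\mathcal F|=O(Na_N^2)$, and priors on them with the following property. For every $\alpha\in(0,1)$, the prior-averaged coverage of the equal-tailed $1-\alpha$ interval for $\|f\|_2$ tends to zero. If $\eta\le1$, the same holds for $f(z)$ at every $z$.*

These classes satisfy the entropy condition with $\epsilon_N\asymp a_N$. Part (a) therefore shows that the threshold $N^{-1/3}$ in Theorem 4.3 is sharp, even when the error variance is known. In part (b) we may take $Na_N^3\to0$, so that Assumption 4.1 holds. In this setting $\eta=1$ gives calibration for every prior, while each other learning rate gives vanishing coverage for some prior.

## 5 Discussion

### 5.1 Robust Bayesian inference

Sandwich adjustments (Müller, 2013), calibrated learning rates (Royall and Tsou, 2003; Lyddon, Holmes and Walker, 2019; Tanaka, 2026), quasi-posteriors (Chernozhukov and Hong, 2003; Agnoletto, Rigon and Dunson, 2025) and bagging (Huggins and Miller, 2024; Wang, Fong and Frazier, 2026) all aim to match or exceed the sandwich covariance. Jewson (2026) gives a review. The coverage guarantees we know of for these methods pass through a Gaussian approximation of the posterior. So does the finite-sample theory of Panov and Spokoiny (2015), where the critical dimension is also $N^{1/3}$.

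General misspecified models and Gibbs posteriors have a well-developed theory of contraction rates (Kleijn and van der Vaart, 2006; Syring and Martin, 2023). Theorem 3.3 supplies the additional conditions that turn such a rate into coverage.

### 5.2 Universality

The proof of Theorem 3.2 uses Lindeberg's replacement method. This method has been applied to free energies and Gibbs measures by Carmona and Hu (2006), Korada and Montanari (2011) and Auffinger and Chen (2016). The closest antecedent is channel universality in low-rank matrix estimation (Krzakala, Xu and Zdeborová, 2016), including its mismatched form (Guionnet et al., 2023).

Those arguments compare one experiment with another. Theorem 3.3 instead interpolates between the two roles that a parameter can play within a single experiment, through intermediate measures that are not probability distributions. The exchangeability it establishes is known in that literature as the Nishimori identity.

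### 5.3 Model criticism

Prior-averaged coverage is the criterion for a valid likelihood proposed by Monahan and Boos (1992). The one-sided inequality $m\le0$ is the central condition of learning theory (van Erven et al., 2015), which is used to obtain fast rates. Our results show that calibration depends on the two-sided size of $m$.

This supports the choice of the information equality as the target of the mismatch index, well outside regular models. It also limits how the index should be read. By Theorem 4.4(b), a score variance below the curvature need not make a posterior conservative, because the prior can respond by oversmoothing.

### 5.4 Scope

The regression results assume bounded function classes and a fixed number of posterior draws. The constant $\eta$ in (2) protects against the worst response distribution and can be small. Theorem 4.3 avoids that cost but needs errors independent of the covariates. We have not shown that the factor of two for the sign-bagged posterior is necessary, and we have not studied the methods numerically. An efficient correction for unknown heteroskedasticity that is valid for every prior remains an open problem.

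## References

Agnoletto, D., Rigon, T. and Dunson, D. B. (2025). Bayesian inference for generalized linear models via quasi-posteriors. *Biometrika* 112.

Auffinger, A. and Chen, W.-K. (2016). Universality of chaos and ultrametricity in mixed $p$-spin models. *Comm. Pure Appl. Math.* 69.

Carmona, P. and Hu, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *J. Econometrics* 115.

Guionnet, A., Ko, J., Krzakala, F. and Zdeborová, L. (2023). Estimating rank-one matrices with mismatched prior and noise: universality and large deviations. arXiv:2306.09283.

Huggins, J. H. and Miller, J. W. (2019). Robust inference and model criticism using bagged posteriors. arXiv:1912.07104.

Huggins, J. H. and Miller, J. W. (2024). Reproducible parameter inference using bagged posteriors. *Electron. J. Statist.* 18.

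Jewson, J. (2026). Bayesian inference under model misspecification. arXiv:2610.11173.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* 34.

Korada, S. B. and Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inform. Theory* 57.

Krzakala, F., Xu, J. and Zdeborová, L. (2016). Mutual information in rank-one matrix estimation. *IEEE Information Theory Workshop*.

Lyddon, S. P., Holmes, C. C. and Walker, S. G. (2019). General Bayesian updating and the loss-likelihood bootstrap. *Biometrika* 106.

Meng, X.-L. (1994). Posterior predictive $p$-values. *Ann. Statist.* 22.

Monahan, J. F. and Boos, D. D. (1992). Proper likelihoods for Bayesian analysis. *Biometrika* 79.

Müller, U. K. (2013). Risk of Bayesian inference in misspecified models, and the sandwich covariance matrix. *Econometrica* 81.

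Panov, M. and Spokoiny, V. (2015). Finite sample Bernstein–von Mises theorem for semiparametric problems. *Bayesian Anal.* 10.

Royall, R. and Tsou, T.-S. (2003). Interpreting statistical evidence by using imperfect models: robust adjusted likelihood functions. *J. R. Stat. Soc. B* 65.

Syring, N. and Martin, R. (2023). Gibbs posterior concentration rates under sub-exponential type losses. *Bernoulli* 29.

Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015). Fast rates in statistical and online learning. *J. Mach. Learn. Res.* 16.

Wang, H., Fong, E. and Frazier, D. T. (2026). Bagged martingale posteriors: calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622.

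## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Write $T=T_N$. Let $V_0,V_1,\dots$ be independent uniform variables, and set
$$
U=\Pi_N\{T<T(\vartheta_0)\}+V_0\,\Pi_N\{T=T(\vartheta_0)\}.
$$
Let $E_j$ be the event that $(T(\vartheta_j),V_j)$ is lexicographically largest among the indices $0,\dots,k$. Then $\mathbb E U^k=\mathbb P(E_0)$. The events $E_1,\dots,E_k$ are equally likely, and $|\mathbb P(E_0)-\mathbb P(E_1)|\le\mathrm{Cal}_k$. Hence $\mathbb EU^k\to1/(k+1)$ for all $k$, so $U$ converges in law to the uniform distribution.

If the interval misses the target, then $U\le\alpha/2$ or $U\ge1-\alpha/2$. In the atomless case, coverage also implies $U\in[\alpha/2,1-\alpha/2]$. This proves the first two claims.

For an average of posteriors, the corresponding variable $\bar U$ is an average of copies of $U$. By Markov's and Jensen's inequalities, as in Meng (1994),
$$
\mathbb P(\bar U\le\alpha/2)\le(2/\alpha)\,\mathbb E(\alpha-U)_+\to\alpha .
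$$
The upper tail is treated in the same way. ∎

### A.2 The effect of one observation

Let $\gamma$ be a probability measure on $\Theta$. Fix $t_0$ and $t_1$, let $t_2,\dots,t_k$ be i.i.d. from $\gamma$, and let $\langle\cdot\rangle$ denote the average over $t_2,\dots,t_k$. For a measurable function $\xi$ with $\xi(t_0)=0$, put
$$
w=\frac{e^\xi}{\gamma(e^\xi)},\qquad y=e^\xi-1,\qquad\bar y=\gamma(y),\qquad c=\xi-\gamma(\xi).
$$
A subscript $i$ denotes evaluation at $t_i$.

**Lemma A.1.** *If $S^3=\chi(\xi_1)+\gamma\{\chi(\xi)\}$ is finite, then*
$$
\Big\langle\Big|\prod_{i=1}^kw_i-1-\sum_{i=1}^k(y_i-\bar y)-\sum_{0\le i<j\le k}c_ic_j\Big|\Big\rangle\le Ck^3S^3 .
$$

The point of the lemma is that the last sum is symmetric in all $k+1$ points, including $t_0$.

*Proof.* Let $z=e^{|\xi|}-1$. Then $|y|\le z$, $|\xi|\le z$ and $|y-\xi|\le z^2/2$. For $j=1,2,3$ we have $\gamma(z^j)\le S^j$ and $\langle z_i^j\rangle\le S^j$. Consequently $|\bar y|\le S$, $|c_0|\le S$ and $\langle|c_i|\rangle\le2S$. Jensen's inequality gives
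$$
1/\gamma(e^\xi)\le\gamma(e^{-\xi})\le1+S .
$$

If $S>1$, then $\langle\prod_iw_i\rangle=w_1\le(1+S)^2$. By independence, the other terms contribute at most $Ck^2S^2$, and the claim follows.

Suppose $S\le1$, and put $a=w-1=(y-\bar y)/(1+\bar y)$, so that $\langle|a_i|\rangle\le4S$. Grouping subsets of $\{1,\dots,k\}$ by their three smallest elements gives
$$
\prod_{i=1}^k(1+a_i)-1-\sum_{i\ge1}a_i-\sum_{1\le i<j}a_ia_j=\sum_{1\le i<j<l}a_ia_ja_l\prod_{m>l}w_m .
$$
Since $w_m\ge0$ and $\langle w_m\rangle=1$ for $m\ge2$, the right side has mean absolute value at most $k^3(4S)^3$.

Next, $a=y-\bar y-\bar ya$. This gives $\langle|a_i-c_i|\rangle\le5S^2$. Also $|\bar y+c_0|=|\gamma(y-\xi)|\le S^2/2$. Therefore
$$
a_i-(y_i-\bar y)-c_0c_i=-(\bar y+c_0)a_i+c_0(a_i-c_i)
$$
has mean absolute value at most $7S^3$. By independence, $\langle|a_ia_j-c_ic_j|\rangle\le30S^3$ for $1\le i<j$. Summing these bounds completes the proof. ∎

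We apply the lemma with $\xi(t)=\ell_t(x)-\ell_{t_0}(x)$. The functions $w$ and $c$ then do not depend on $t_0$. Moreover, $c_ic_j$ is the average of $(\ell_{t_i}-\ell_u)(\ell_{t_j}-\ell_v)$ over independent $u,v\sim\gamma$, and
$$
2(\ell_s-\ell_u)(\ell_t-\ell_v)=(\ell_s-\ell_v)^2+(\ell_u-\ell_t)^2-(\ell_s-\ell_t)^2-(\ell_u-\ell_v)^2. \tag{8}
$$

### A.3 Proof of Theorem 3.2

Conditioning both posteriors on $A$ changes the distance by at most $k(\tau+\tilde\tau)$. We may therefore restrict the prior to $A$.

Replace the $N$ likelihood factors of the first analysis by independent factors from the second, one at a time. At each step, condition on the other $N-1$ factors and let $\gamma$ be the posterior they define. Apply Lemma A.1 to each of the two candidate factors with $t_0=\theta_\circ$. Then average over $t_1\sim\gamma$ and over the observation.

For a test function with values in $[0,1]$, the expected linear terms differ by at most $2k\Delta/N$. By (8), the expected quadratic terms differ by at most $Ck^2\Delta/N$. The remainders are at most $Ck^3\Delta/N$. Summing over the $N$ steps gives the result. ∎

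### A.4 Proof of Theorem 3.3

Put $\Delta=\Delta_1+\Delta_2+\Delta_3$. Since $\mathrm{Cal}_k\le1$, we may assume that $\Delta$ is smaller than a suitable universal constant.

**Step 1: Interchange for one observation.** Fix $\theta,\theta'$ with $d(\theta,\theta')\le r$, and let $A=A_\theta\cup A_{\theta'}$. Every point of $A$ is within $2r$ of both $\theta$ and $\theta'$. For a probability measure $\gamma$ on $A$ and a function $\varphi(t_2,\dots,t_k)\in[0,1]$, define
$$
\Phi_{\theta,\theta'}(\gamma,\varphi)=\int Q_\theta(dx)\;w_x(\theta')\Big\langle\varphi\prod_{i=2}^kw_x(t_i)\Big\rangle,
\qquad w_x(t)=\frac{e^{\ell_t(x)}}{\int e^{\ell_u(x)}\gamma(du)} .
$$
Apply Lemma A.1 with $(t_0,t_1)=(\theta,\theta')$. We have $Q_\theta(S^3)\le2\Delta_3/N$, and the expected linear term is at most $2k\Delta_1/N$ in absolute value. Hence
$$
\Big|\Phi_{\theta,\theta'}(\gamma,\varphi)-\Big\langle\varphi\Big\{1+\sum_{0\le i<j\le k}Q_\theta(c_ic_j)\Big\}\Big\rangle\Big|\le Ck^3\Delta/N. \tag{9}
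$$
Interchanging $\theta$ and $\theta'$ leaves $\sum c_ic_j$ unchanged. By (8), $|(Q_\theta-Q_{\theta'})(c_ic_j)|\le2\Delta_2/N$. It follows that
$$
|\Phi_{\theta,\theta'}(\gamma,\varphi)-\Phi_{\theta',\theta}(\gamma,\varphi)|\le Ck^3\Delta/N. \tag{10}
$$
The quantity $\Phi_{\theta,\theta'}(\gamma,1)$ does not depend on $k$, so for $\varphi=1$ both (9) and (10) hold with $k=1$. Since $|Q_\theta(c_0c_1)|\le2(2\Delta_3/N)^{2/3}$ and $\Delta$ is small, (9) also gives
$$
\Phi_{\theta,\theta'}(\gamma,1)\ge1/2. \tag{11}
$$

**Step 2: Symmetric localization.** Let
$$
M_A(X)=\int_A\exp\Big\{\sum_n\ell_t(X_n)\Big\}\Pi_0(dt),
$$
and let $\Pi_A(\cdot\mid X)$ be the posterior restricted to $A$. For $0\le j\le N$, let $\mathbb E_j$ denote expectation when the observations are independent, with $X_n\sim Q_{\theta'}$ for $n\le j$ and $X_n\sim Q_\theta$ for $n>j$.

By separability, $\Pi_0(A_\theta)>0$ for $\Pi_0$-almost every $\theta$, so $M_A>0$. Tonelli's theorem and $\Delta_3<\infty$ show that $M_A$ is almost surely finite under each $\mathbb E_j$.

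For $\varphi:\Theta^{k+1}\to[0,1]$, define
$$
\nu_j(\varphi)=\iint\limits_{d(\theta,\theta')\le r}\mathbb E_j\Bigg[\frac{e^{\sum_{n\le j}\ell_\theta(X_n)+\sum_{n>j}\ell_{\theta'}(X_n)}}{M_A(X)}\int\varphi(\theta,\theta',\cdot)\,d\Pi_A^{\otimes(k-1)}\Bigg]\Pi_0(d\theta)\,\Pi_0(d\theta').
$$
Let $\varphi^\dagger$ be $\varphi$ with its first two arguments interchanged. Because $A$ is symmetric in $\theta$ and $\theta'$,
$$
\nu_N(\varphi)=\nu_0(\varphi^\dagger). \tag{12}
$$

Let $\mu$ be the law of $(\vartheta_0,\dots,\vartheta_k)$. Since $M_A\le M_\Theta$, the measure $\nu_0$ dominates the restriction of $\mu$ to the event that all $k$ draws lie in $A_{\vartheta_0}$. Hence $\nu_0(\varphi)\ge\mu(\varphi)-k\tau$. Since $M_A\ge M_{A_\theta}$ and $\theta'$ ranges over $A_\theta$, we also have $\nu_0(1)\le1$. Applying the lower bound to $1-\varphi$ then yields
$$
|\nu_0(\varphi)-\mu(\varphi)|\le k\tau. \tag{13}
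$$

**Step 3: Interpolation.** Fix $1\le j\le N$. The data $X_{-j}$, with the $j$th observation removed, have the same law under $\mathbb E_{j-1}$ and $\mathbb E_j$. Put
$$
\gamma=\Pi_A(\cdot\mid X_{-j}),\qquad
W=\frac{e^{\sum_{n<j}\ell_\theta(X_n)+\sum_{n>j}\ell_{\theta'}(X_n)}}{M_A(X_{-j})}.
$$
We have $M_A(X)=M_A(X_{-j})\int e^{\ell_u(X_j)}\gamma(du)$. Integrating out $X_j$ therefore gives
$$
\nu_{j-1}(\varphi)=\iint\mathbb E\big[W\Phi_{\theta,\theta'}(\gamma,\varphi)\big],\qquad
\nu_j(\varphi)=\iint\mathbb E\big[W\Phi_{\theta',\theta}(\gamma,\varphi)\big].
$$
Here the outer integral is the one in the definition of $\nu_j$, and $\varphi$ stands for $\varphi(\theta,\theta',\cdot)$ in both expressions.

By (11), $\iint\mathbb EW\le2\nu_{j-1}(1)$. Thus (10) implies
$$
|\nu_j(\varphi)-\nu_{j-1}(\varphi)|\le Ck^3(\Delta/N)\,\nu_{j-1}(1),
\qquad \nu_j(1)\le(1+C\Delta/N)\,\nu_{j-1}(1).
$$
The second inequality bounds every $\nu_j(1)$ by $e^{C\Delta}$. Summing the first gives $|\nu_N(\varphi)-\nu_0(\varphi)|\le Ck^3\Delta$. Together with (12) and (13), this proves
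$$
|\mu(\varphi)-\mu(\varphi^\dagger)|\le2k\tau+Ck^3\Delta .
$$
Taking the supremum over $\varphi$ completes the proof. ∎

### A.5 Proofs of Theorems 4.2 and 4.3

Constants may now depend on the fixed quantities listed in Section 4.1. Write $r=r_N$ and $\epsilon=\epsilon_N$.

All of our examples have the form $\ell_h(x)=g(x,h(z))$. We will check that they satisfy the following conditions, uniformly over $f,h,h'\in\mathcal F$, for a fixed Lipschitz function $\omega$ on $[-b,b]$.

- **(R1)** Under $Q_f$, $|g(X,s)-g(X,t)|\le R|s-t|$ for $s,t\in[-b,b]$, where $\mathbb E(e^{\lambda R}\mid Z)\le C_\lambda$ for every $\lambda>0$.
- **(R2)** $Q_f(\ell_h-\ell_f)=-\tfrac12\int\omega(f)(h-f)^2dG+O(\|h-f\|_3^3)$, and $Q_f(\ell_h-\ell_f)\le-c\|h-f\|_2^2$.
- **(R3)** $Q_f\{(\ell_h-\ell_{h'})^2\}=\int\omega(f)(h-h')^2dG+O(\|h-f\|_3^3+\|h'-f\|_3^3)$.

For the frequentist statements these conditions are needed only at $f=f_\circ$. The next lemma is a standard contraction argument.

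**Lemma A.2.** *Suppose Assumption 4.1, (R1) and (R2) hold. Let the target $f$ be either drawn from $\Pi_0$ or fixed and subject to (5). Put $D(h)=\sum_n(\ell_h-\ell_f)(X_n)$. Then*
$$
\sup_{\|h-f\|_2\le r}|D(h)|=O_P(Nr^2).
$$
*The mass that the posterior formed from $\lambda\ell$ gives to $\{h:\|h-f\|_2>r\}$ tends to zero in probability, uniformly over $\lambda$ in compact subsets of $(0,\infty)$.*

*Proof.* We use Lemma 3.4.3 of van der Vaart and Wellner (1996), which states the following. Define the Bernstein norm by $\|u\|_B^2=2Q(e^{|u|}-1-|u|)$. If every member of a class has Bernstein norm at most $\delta$, then the expected supremum of the absolute empirical process over the class is at most
$$
C\mathcal J(\delta)\{1+\mathcal J(\delta)/(\delta^2N^{1/2})\},\qquad
\mathcal J(\delta)=\int_0^\delta\{1+\log N_{[\,]}(u)\}^{1/2}du ,
$$
where $N_{[\,]}$ is the bracketing number in the Bernstein norm.

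By (R1), $\|\ell_h-\ell_f\|_B\le C\|h-f\|_2$. A supremum-norm net $\{h_j\}$ of radius $u\le2b$ gives brackets $\ell_{h_j}-\ell_f\pm uR$ of size at most $Cu$. The entropy integrand is nonincreasing, so Assumption 4.1 gives $\mathcal J(C\delta)\le CN^{1/2}\epsilon\delta$ for $\delta\ge\epsilon$. Therefore
$$
\mathbb E\sup_{\|h-f\|_2\le\delta}|D(h)-\mathbb ED(h)|\le CN\epsilon\delta\qquad(\delta\ge\epsilon), \tag{14}
$$
where expectations are conditional on $f$. Also $|\mathbb ED(h)|\le CN\|h-f\|_2^2$ by (R2). This proves the first claim.

Apply (14) and Markov's inequality on the shells $2^jr<\|h-f\|_2\le2^{j+1}r$, $j\ge0$. With probability at least $1-C\epsilon/r$, we have $D(h)\le-cNr^2/2$ whenever $\|h-f\|_2>r$. On $A_0=\{h:\|h-f\|_2\le2\epsilon\}$, (14) gives $\sup|D|=O_P(N\epsilon^2)$. With probability tending to one, the posterior mass in question is thus at most
$$
\exp\{-\lambda cNr^2/2+\lambda O_P(N\epsilon^2)\}\big/\Pi_0(A_0).
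$$
Assumption 4.1 implies $1+\log\mathsf N(\epsilon)\le N\epsilon^2$, so $Nr^2\to\infty$. It remains to show that $-\log\Pi_0(A_0)=o_P(Nr^2)$.

For a fixed target this is (5). For a random target, partition $\mathcal F$ into at most $\mathsf N(\epsilon)$ measurable cells of supremum-norm diameter at most $2\epsilon$, with prior masses $p_j$. Then
$$
\mathbb E\{-\log\Pi_0(A_0)\}\le-\sum_jp_j\log p_j\le\log\mathsf N(\epsilon)\le N\epsilon^2 ,
$$
and Markov's inequality completes the proof. ∎

**Lemma A.3.** *Under Assumption 4.1 and (R1)–(R3), the posterior is asymptotically calibrated. Two analyses that satisfy these conditions with the same $\omega$, $G$ and prior are equivalent at any $f_\circ$ satisfying (5).*

*Proof.* Take $d$ to be the $L^2(G)$ distance. By Lemma A.2, $\tau\to0$.

Let $\xi=\ell_h-\ell_f$. Both $\chi(\xi)$ and $|e^\xi-1-\xi-\xi^2/2|$ are at most $|\xi|^3e^{3|\xi|}$, whose expectation is $O(\|h-f\|_3^3)$ by (R1). Conditions (R2) and (R3) give $Q_f(\xi+\xi^2/2)=O(\|h-f\|_3^3)$. Hence $\Delta_1\to0$ and $\Delta_3\to0$ by Assumption 4.1. Hölder's inequality gives
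$$
\Big|\int\{\omega(f)-\omega(f')\}(h-h')^2dG\Big|\le C\|f-f'\|_3\|h-h'\|_3^2 ,
$$
so (R3) implies $\Delta_2\to0$. Theorem 3.3 now proves calibration.

For equivalence, apply the same estimates in Theorem 3.2 with $A=\{h:\|h-f_\circ\|_2\le r\}$. ∎

*Proof of Theorem 4.2.* Here $g=\eta\{yt-\psi(t)\}+\zeta H(y,t)$. The inequality (2) is strict on a compact set, so $\partial_tg$ is bounded and Lipschitz in $t$, uniformly in $y$ and $\zeta$. This gives (R1). By construction,
$$
\mathbb E_\zeta(\partial_tg)^2=\eta\psi''(t)\qquad\text{for every }y ,
$$
so a first-order expansion at $t=f(z)$ gives (R3) with $\omega=\eta\psi''$. By (6),
$$
Q_f(\ell_h-\ell_f)=-\eta\int\{\psi(h)-\psi(f)-\psi'(f)(h-f)\}\,dG ,
$$
which gives (R2). Part (a) follows from Lemmas A.3 and 3.1.

In the correctly specified comparison model, $\tilde g=K\{yt-\psi(t)\}$, where $K$ is an independent Bernoulli$(\eta)$ variable. Condition (R1) holds because $\psi$ is finite on $\mathbb R$. The response has conditional mean $\psi'(f_\circ)$ and variance $\psi''(f_\circ)$, so (R2) and (R3) hold with the same $\omega$. Lemma A.3 gives part (b). ∎

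*Proof of Theorem 4.3.* At $\eta_\circ=J/I$, condition (7) gives (R1)–(R3) with the constant weight
$$
\omega=\eta_\circ J=\eta_\circ^2I=J^2/I .
$$
Correctly specified Gaussian regression with variance $I/J^2$ has the same weight. Lemma A.3 therefore proves (a) and (b) at $\eta_\circ$.

By Lemma A.2, the posteriors at $\hat\eta$ and $\eta_\circ$ both concentrate on $\{h:\|h-f\|_2\le r\}$. On this set their log density ratio has oscillation at most
$$
2|\hat\eta/\eta_\circ-1|\sup|D|=O_P(N^{2/3}r^2)=o_P(1).
$$
Their total variation distance thus tends to zero in probability, which proves (a) and (b) at $\hat\eta$.

To construct $\hat\eta$, draw $\hat f$ from the posterior with learning rate one on the first half of the data. Lemma A.2, with only its constants changed, gives $\|\hat f-f\|_2\le r$ with probability tending to one. Compute the residuals $Y_n-\hat f(Z_n)$ on the second half.

For least squares, their mean square is $I+O_P(r^2+N^{-1/2})$, and we take its reciprocal. For quantile regression, put $u=N^{-1/3}$ and let $\hat J$ be the fraction of residuals in $[-u,u]$, divided by $2u$. Given $f$ and $\hat f$, its bias is $O(u+\|\hat f-f\|_2)$ and its variance is $O\{1/(Nu)\}$. Hence $\hat\eta=\max(\hat J,N^{-1})/\{\kappa(1-\kappa)\}$ has the required accuracy. ∎

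### A.6 Proof of Theorem 4.4

Write $a=a_N$. Let $W$ equal $2$ with probability $1/5$ and $-1/2$ with probability $4/5$, so that $\mathbb EW=0$, $\mathbb EW^2=1$ and $\mathbb EW^3=3/2$. Replace $W$ by $-W$ if necessary so that $\mathbb EW^3\,\mathbb Ee^3\le0$.

Divide $[0,1]$ into $N^3$ equal cells. Draw independent step functions $f_1,\dots,f_K$ whose values on the cells are independent copies of $aW$. Here $K=\lceil\exp(C_0Na^2)\rceil$ for a large constant $C_0\ge4$. Let $\mathcal F=\{0,f_1,\dots,f_K\}$. For now, probabilities include the randomness of this list.

With probability tending to one the covariates fall in distinct cells, and we condition on this event. The likelihood ratio of $f$ against the zero function is
$$
\Lambda(f)=\exp\Big[\eta\sum_n\{f(Z_n)Y_n-f(Z_n)^2/2\}\Big].
$$
For a listed function that is independent of the data, the conditional mean of $\Lambda$ given the data is $\bar\Lambda=\exp\sum_n\Gamma(Y_n)$. Uniformly for bounded $y$,
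$$
\Gamma(y)=\log\mathbb E\,e^{\eta aWy-\eta a^2W^2/2}
=\frac{a^2}2(\eta^2y^2-\eta)+\frac{a^3\,\mathbb EW^3}6(\eta^3y^3-3\eta^2y)+O(a^4).
$$
The responses are i.i.d. copies of $e$ if the target is zero, and of $e+aW$ if the target is a listed function. In either case $\operatorname{var}\Gamma(Y)=O(a^4)$ and
$$
N\,\mathbb E\Gamma(Y)=\lambda_N+O(Na^4),\qquad
\lambda_N=\frac{Na^2}2\eta(\eta-1)+\frac{Na^3}6\eta^3\,\mathbb EW^3\,\mathbb Ee^3 .
$$
Under either hypothesis, $|\lambda_N|\to\infty$ and $Na^4+N^{1/2}a^2=o(|\lambda_N|)$. Therefore
$$
\log\bar\Lambda=\lambda_N\{1+o_P(1)\},
$$
where $\lambda_N\to-\infty$ if $\eta\le1$ and $\lambda_N\to\infty$ if $\eta>1$. Put $p_N=1/|\lambda_N|$.

*The case $\eta\le1$.* Give the zero function prior mass $p_N$, and spread the rest uniformly over the list. With probability tending to one, the target is some $f_j$. The posterior odds against zero are at most
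$$
p_N^{-1}\Big\{K^{-1}\Lambda(f_j)+K^{-1}\sum_{i\ne j}\Lambda(f_i)\Big\}.
$$
We have $\log\Lambda(f_j)\le2Na^2+O_P(N^{1/2}a)$ and $p_N^{-1}=O(Na^2)$, so the first contribution tends to zero in probability. The second has conditional mean at most $\bar\Lambda/p_N$, which also tends to zero in probability. The posterior thus concentrates on the zero function, although the target satisfies $|f_j(z)|\ge a/2$ for every $z$.

*The case $\eta>1$.* Give the zero function prior mass $1-p_N$, and spread the rest uniformly over the list. With probability tending to one, the target is zero. Given the data, $K^{-1}\sum_i\Lambda(f_i)$ then has mean $\bar\Lambda$. By Hoeffding's lemma, its variance is at most $K^{-1}\exp(C_1Na^2)$ for a constant $C_1$ that does not depend on $C_0$. Take $C_0>C_1$. With probability tending to one, the posterior odds against zero are then at least $p_N\bar\Lambda/2$, which diverges. The posterior thus concentrates on functions with $\|f\|_2\ge a/2$.

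In both cases, the expected posterior probability of whichever of $\{f=0\}$ and $\{f\ne0\}$ contains the target tends to zero, on average over lists. It therefore tends to zero along some deterministic sequence of lists. The coverage claims follow. ∎
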